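\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{The additive entropies that obey an inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The von Neumann entropies of the marginals of a quantum state are tied together by linear
inequalities. Linden, Mosonyi and Winter showed that a R\'enyi entropy $S_\alpha$ of positive
order $\alpha\neq1$ obeys none beyond non-negativity. We locate the dividing line among all
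functions $F$ of the non-zero spectrum that are additive on tensor products. No continuity,
measurability or monotonicity is assumed.

A non-zero $F$ of this kind obeys a linear inequality with coefficients of both signs, for some
number of parties and all finite dimensions, if and only if $F$ or $-F$ is subadditive up to a
constant factor. This in turn happens if and only if $F$ or $-F$ agrees, up to constant factors,
either with the von Neumann entropy or with a mixture $\int_{[0,1]}S_\alpha\,d\omega(\alpha)$
whose measure is doubling at $\alpha=0$. For every mixture of orders in $[0,1]$ we find all
two-party linear inequalities. For the uniform mixture they define a circular cone.

Finally, we deduce from a theorem of Acz\'el, Forte and Ng that quantum strong subadditivity alone,
without additivity, determines the von Neumann entropy among functions of the non-zero spectrum,
up to scale and an additive constant.
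\end{abstract}

\section{Prologue}
\label{sec:prologue}

Much of the usefulness of the von Neumann entropy $S(\rho)=-\tr\rho\log\rho$ comes from the
inequalities between its values on the parts of a composite system. The most important one is
strong subadditivity~\cite{LR},
\begin{equation}
  \label{eq:ssa}
  S(\rho_B)+S(\rho_{ABC})\le S(\rho_{AB})+S(\rho_{BC}),
\end{equation}
which, together with purification, generates all linear inequalities for three
parties~\cite{Pippenger}.

Linden, Mosonyi and Winter~\cite{LMW} looked for inequalities between the R\'enyi entropies
\[
  S_\alpha(\rho)=\frac1{1-\alpha}\log\tr\rho^\alpha .
\]
They proved that for a fixed order $\alpha\in(0,\infty]\setminus\{1\}$, and any number of
parties, every valid linear inequality follows from $S_\alpha\ge0$. The logarithm of the rank,
$S_0$, is a second exception besides $S_1=S$. It is subadditive and obeys further
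inequalities~\cite{CHLW,Song,Five}.

These results compare the members of one family. They do not say what an entropy has to look like
in order to have inequalities at all. For one particular inequality the answer is classical:
Acz\'el, Forte and Ng~\cite{AFN} showed that an additive and subadditive entropy is a linear
combination of $S$ and $S_0$ (see Ochs~\cite{Ochs} for quantum states). That theorem concerns an
inequality which product states saturate, and it does not cover general coefficients.

Here both the entropy and the inequality are arbitrary. Let $F\not\equiv0$ be a real function of
the non-zero eigenvalues of a state, with $F(\rho\ox\sigma)=F(\rho)+F(\sigma)$. We prove
(theorem~\ref{thm:main}) that the following are equivalent, up to the sign of $F$:
\begin{itemize}
\item for some number of parties, $F$ obeys a linear inequality with coefficients of both signs;
\item $F(\rho_{AB})\le C\,[F(\rho_A)+F(\rho_B)]$ for some constant $C>0$;
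\item $F$ lies between two positive multiples of $S$, or between two positive multiples of a
      mixture $\int_{[0,1]}S_\alpha\,d\omega(\alpha)$ for which $\omega([0,\alpha])>0$ and
      $\omega([0,2\alpha])=O\bigl(\omega([0,\alpha])\bigr)$ as $\alpha\downarrow0$.
\end{itemize}
Thus the existence of inequalities is always decided by two parties. It also follows that, up to
sign and constant factors, $S$ is the only additive entropy with such an inequality that is
bounded by a multiple of a R\'enyi entropy of positive order (corollary~\ref{cor:unique}). The
results of~\cite{LMW} on homogeneous inequalities for quantum states are special cases. So are the
corresponding statements for negative orders, for the variance of $-\log\rho$, and for refined
R\'enyi entropies.

The third condition also produces a continuum of entropies that do have inequalities, although
the R\'enyi entropies from which they are mixed have none. For mixtures of orders in $[0,1]$ we
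determine all two-party linear inequalities (theorem~\ref{thm:two}). For example, the average
$E=\int_0^1S_\alpha\,d\alpha$ satisfies
\begin{equation}
  \label{eq:sqrt}
  \sqrt{E(\rho_{AB})}\le\sqrt{E(\rho_A)}+\sqrt{E(\rho_B)} .
\end{equation}

Since $F$ may be discontinuous, it is not enough to control the spectra of the marginals
approximately. The main work, in section~\ref{sec:general}, is to connect two given spectra
through a bounded number of multipartite states, all of whose marginal spectra are known exactly.

Lastly, in section~\ref{sec:ssa} we observe that for the inequality~\eqref{eq:ssa} even additivity
need not be assumed.

\section{Spectral functions}
\label{sec:spectral}

All Hilbert spaces are finite-dimensional, with no bound on the dimension, and logarithms are
binary. A \emph{spectrum} is a finite multiset of positive numbers with sum one. The spectrum of a
state consists of its non-zero eigenvalues. We write $u_k$ for the uniform spectrum with $k$
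entries, and $\bigoplus_sw_s\lambda_s$ for the union of the spectra $\lambda_s$ rescaled by
probabilities $w_s$.

A \emph{spectral function} is any map $F$ from spectra to $\RR$. We apply it to a state through
its spectrum. It is \emph{additive} if $F(\lambda\ox\mu)=F(\lambda)+F(\mu)$, which implies
$F(u_1)=0$. It is \emph{quasi-subadditive} if there is a constant $C>0$ with
\[
  F(\rho_{AB})\le C\,[F(\rho_A)+F(\rho_B)]
\]
for all bipartite states. For $E\ge0$ we write $F\asymp E$ if $cE\le F\le CE$ with constants
$c,C>0$.

Let $[n]=\{1,\dots,n\}$. We say that $F$ \emph{obeys} the inequality with coefficients $(c_I)$ if
\begin{equation}
  \label{eq:ineq}
  \sum_{\emptyset\ne I\subset[n]}c_I\,F(\rho_I)\ge0
\end{equation}
for all $n$-party states $\rho$. The inequality is \emph{non-trivial} if it has both a positive
and a negative coefficient. Non-zero coefficients of a single sign express only that $F$ has
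constant sign, because all the $\rho_I$ can be given any common spectrum.

Let $\mathcal C^n_F$ be the closure of the set of non-negative multiples of the vectors
$(F(\rho_I))_I$. If $F$ is additive, these vectors are closed under addition. Then
$\mathcal C^n_F$ is a closed convex cone, and it is the intersection of the valid
half-spaces~\eqref{eq:ineq}.

We parametrize the orders $0\le\alpha<1$ by $t_\alpha=\alpha/(1-\alpha)\in[0,\infty)$, and put
$s_\lambda(t_\alpha)=S_\alpha(\lambda)$. The function $s_\lambda$ is non-increasing. It has the
standard variational form (see for instance~\cite{Arikan})
\begin{equation}
  \label{eq:var}
  s_\lambda(t)=\max_Q\,\bigl\{H(Q)-t\,D(Q\|\lambda)\bigr\}.
\end{equation}
Here and below $Q$ ranges over probability distributions on the entries of $\lambda$, $H$ is the
Shannon entropy, and $D$ is the relative entropy. The maximum is attained at
$Q\propto\lambda^\alpha$.

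We use two families of test spectra, both of which come from~\cite{LMW}. For $x\ge0$ and positive
integers $k_N$ with $\frac1N\log k_N\to x$, let
\[
  \sigma_N(x)=(1-2^{-N})\,u_1\oplus2^{-N}u_{k_N},
  \qquad
  \pi_N=\tfrac12u_1\oplus\tfrac12u_{2^N}.
\]
Direct computation gives
\begin{equation}
  \label{eq:test}
  \lim_{N\to\infty}\frac{S_\alpha(\sigma_N(x))}N=
  \begin{cases}(x-t_\alpha)_+,&\alpha<1,\\0,&\alpha\ge1,\end{cases}
  \qquad
  \lim_{N\to\infty}\frac{S_\alpha(\pi_N)}N=
  \begin{cases}\frac12,&\alpha=1,\\0,&\alpha>1.\end{cases}
\end{equation}

\section{Mixtures of R\'enyi entropies}
\label{sec:mixtures}

For a non-zero finite positive Borel measure $\omega$ on $[0,\infty]$, let
\[
  E_\omega=\int S_\alpha\,d\omega(\alpha).
\]
These are known to be exactly the non-zero additive Schur-concave spectral
functions~\cite{MPST,RHT}, although our proofs do not use this fact. Their inequalities are
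governed by the convex function
\[
  G(x)=\int_{[0,1)}(x-t_\alpha)_+\,d\omega(\alpha)=\int_0^xW(t)\,dt,
  \qquad
  W(t)=\omega\Bigl(\Bigl[0,\frac t{1+t}\Bigr]\Bigr).
\]
By~\eqref{eq:test} and dominated convergence, using $S_\alpha\le S_0$, we have
\begin{equation}
  \label{eq:Glimit}
  \frac1NE_\omega(\sigma_N(x))\longrightarrow G(x).
\end{equation}

For $r\ge0$ define $U_\lambda(r)=\max\{H(Q):D(Q\|\lambda)\le r\}$. This function is continuous,
concave, non-decreasing and eventually constant, and $U_\lambda(0)=S(\lambda)$. Any function $V$
with the first four of these properties satisfies
\begin{equation}
  \label{eq:legendre}
  \max_{r\ge0}\,\{V(r)-tr\}=V(0)+\int_0^\infty\bigl(V'(r)-t\bigr)_+\,dr\qquad(t\ge0),
\end{equation}
since $V'$ is non-increasing. For $V=U_\lambda$ the left side is $s_\lambda(t)$,
by~\eqref{eq:var}. If $\omega$ is supported on $[0,1]$ and has total mass $|\omega|$, integration
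therefore gives
\begin{equation}
  \label{eq:orlicz}
  E_\omega(\lambda)=|\omega|\,S(\lambda)+\int_0^\infty G\bigl(U_\lambda'(r)\bigr)\,dr .
\end{equation}

In the next lemma the subscripts $A$, $B$, $AB$ refer to the spectra of the marginals. Its second
inequality is of a known type; compare the weak subadditivity of~\cite{vDH} and the chain and
decomposition rules of~\cite{Dupuis,MT}.

\begin{lemma}
  \label{lem:sub}
  For every bipartite state and every $t\ge0$,
  \begin{align}
    s_{AB}(t)&\le S(\rho_A)+S(\rho_B)+\int_0^\infty\bigl(U_A'(r)+U_B'(r)-t\bigr)_+\,dr,
    \label{eq:sub1}\\
    s_{AB}(2t)&\le s_A(t)+s_B(t).
    \label{eq:sub2}
  \end{align}
\end{lemma}

\begin{proof}
Let $P$ be the diagonal of $\rho_{AB}$ in a product of eigenbases of $\rho_A$ and $\rho_B$. Its
marginals are the two local spectra, and $s_{AB}\le s_P$ by Schur-concavity. Every $Q$ satisfies
$H(Q)\le H(Q_A)+H(Q_B)$, and $D(Q\|P)$ is at least as large as each of $D(Q_A\|P_A)$ and
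$D(Q_B\|P_B)$. Inserting these facts in~\eqref{eq:var} proves~\eqref{eq:sub2}. They also give
$U_P\le U_A+U_B$, so~\eqref{eq:sub1} follows from~\eqref{eq:legendre} with $V=U_A+U_B$.
\end{proof}

\begin{theorem}
  \label{thm:two}
  Let $\omega$ be supported on $[0,1]$, and let $a,b\in\RR$. The inequality
  \begin{equation}
    \label{eq:ab}
    E_\omega(\rho_{AB})\le a\,E_\omega(\rho_A)+b\,E_\omega(\rho_B)
  \end{equation}
  holds for all states if and only if $a,b\ge1$ and
  \begin{equation}
    \label{eq:Gab}
    G(x+y)\le a\,G(x)+b\,G(y)\qquad\text{for all }x,y\ge0 .
  \end{equation}
  Up to a positive factor and a permutation of the three entropies, these are all the non-trivial
  two-party inequalities obeyed by $E_\omega$.
\end{theorem}

\begin{proof}
Assume $a,b\ge1$ and~\eqref{eq:Gab}. Integrate~\eqref{eq:sub1} against $\omega$, using ordinary
subadditivity at $\alpha=1$. This gives
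\[
  E_\omega(\rho_{AB})\le|\omega|\,[S(\rho_A)+S(\rho_B)]
  +\int_0^\infty G\bigl(U_A'(r)+U_B'(r)\bigr)\,dr,
\]
and~\eqref{eq:ab} follows from~\eqref{eq:orlicz}.

Conversely, assume~\eqref{eq:ab}. States with one pure factor show that $a,b\ge1$. Now take
classical variables $A$ and $B$ that both equal $0$ with probability $1-2^{-N}$. Otherwise let them
be independent and uniform on $\lceil2^{Nx}\rceil$ and $\lceil2^{Ny}\rceil$ non-zero symbols. The
three spectra are $\sigma_N(x)$, $\sigma_N(y)$ and $\sigma_N(x+y)$, so~\eqref{eq:Glimit}
gives~\eqref{eq:Gab}.

For the last statement, purification shows that $\mathcal C^2_{E_\omega}$ is invariant under
permutations of its three coordinates. It contains $(1,1,0)$. Hence any two coefficients of a
valid inequality have a non-negative sum, and at most one coefficient is negative.
\end{proof}

\begin{remark}
\label{rem:round}
For Lebesgue measure on $[0,1]$ we have $W(t)=t/(1+t)$. Thus $W(t/\theta)\le W(t)/\theta$ and
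$G(x/\theta)\le G(x)/\theta^2$ for $0<\theta<1$. By convexity,
\[
  G(x+y)\le\theta\,G\Bigl(\frac x\theta\Bigr)+(1-\theta)\,G\Bigl(\frac y{1-\theta}\Bigr)
  \le\frac{G(x)}\theta+\frac{G(y)}{1-\theta}.
\]
Since $G(x)\sim x^2/2$ at zero, the valid pairs are exactly the $a,b>1$ with $1/a+1/b\le1$.
Optimizing over them yields~\eqref{eq:sqrt}. The two-party cone consists of the non-negative
triples whose square roots satisfy the triangle inequalities. This is the circular cone
\[
  v_1^2+v_2^2+v_3^2\le2\,(v_1v_2+v_2v_3+v_3v_1),\qquad v_1,v_2,v_3\ge0.
\]
\end{remark}

Call $\omega$ \emph{doubling at zero} if $\omega([0,\alpha])>0$ for all $\alpha>0$ and
\[
  \limsup_{\alpha\downarrow0}\frac{\omega([0,2\alpha])}{\omega([0,\alpha])}<\infty .
\]
Any measure with an atom at $0$ is an example. So are the measures $\alpha^{\gamma-1}d\alpha$ on
$[0,1]$ with $\gamma>0$. For these, $G(x)$ is of order $x^{\gamma+1}$ at zero, so
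by~\eqref{eq:Glimit} no two of the corresponding entropies are equivalent under $\asymp$.

\begin{proposition}
  \label{prop:doubling}
  Let $\omega$ be a non-zero finite positive measure on $[0,\infty]$. Then $E_\omega$ is
  quasi-subadditive if and only if either $\omega$ is doubling at zero, or
  $\omega([0,1))=0<\omega(\{1\})$.
\end{proposition}

\begin{proof}
We first show that the condition
\begin{equation}
  \label{eq:delta2}
  G(2x)\le C\,G(x)\quad\text{for some }C\text{ and all }x>0
\end{equation}
holds if and only if $\omega$ is doubling at zero or $\omega([0,1))=0$. We have
$2tW(2t)\le G(4t)$, $G(t)\le tW(t)$ and $G(2x)=2\int_0^xW(2t)\,dt$. So~\eqref{eq:delta2} is
equivalent to $W(2t)\le C'W(t)$ for some $C'$ and all $t>0$. If $W$ vanishes at some $t>0$, this
says that $W\equiv0$, that is, $\omega([0,1))=0$. If $W$ is positive on $(0,\infty)$, it
constrains only small $t$, because $W$ is bounded and non-decreasing. It is then equivalent to
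doubling at zero, since $W(2t)\le\omega([0,2\alpha])\le W(4t)$ for $t=t_\alpha\le\frac12$.

Suppose that $E_\omega$ is quasi-subadditive. The states in the proof of theorem~\ref{thm:two},
with $x=y$, give~\eqref{eq:delta2}. It remains to exclude $\omega([0,1])=0$. Let a fair coin
select one of two classical variables to be uniform on $2^N$ non-zero symbols, the other being
$0$. The joint spectrum is $u_{2^{N+1}}$ and both marginals are $\pi_N$. If $\omega([0,1])=0$, then
$E_\omega(\pi_N)=o(N)$ by~\eqref{eq:test}, a contradiction.

Conversely, in both cases of the statement the restriction $\omega'$ of $\omega$ to $[0,1]$ is
non-zero. Since $S_\beta\le S\le S_\alpha$ for $\alpha\le1\le\beta$, we have
$E_\omega\asymp E_{\omega'}$. Convexity and~\eqref{eq:delta2} give
$G(x+y)\le\frac C2[G(x)+G(y)]$, and theorem~\ref{thm:two} applies to $\omega'$.
\end{proof}

\section{General additive functions}
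\label{sec:general}

We now assume only additivity. The first step reduces an arbitrary inequality to a standard form.

\begin{lemma}
  \label{lem:sign}
  If an additive spectral function $F$ obeys~\eqref{eq:ineq} with $c\ne0$, then $F\ge0$ or
  $F\le0$.
\end{lemma}

\begin{proof}
For $T\subset[n]$ put $\gamma_T=\sum_{I\cap T\ne\emptyset}c_I$. Let the parties in $T$ share one
classical variable with distribution $\lambda$, and let the others be in pure states.
Then~\eqref{eq:ineq} reads $\gamma_TF(\lambda)\ge0$. It suffices to find $T$ with $\gamma_T\ne0$.
If there were none, then $\sum_{I\subset J}c_I=\gamma_{[n]}-\gamma_{[n]\setminus J}=0$ for every
$J$, and $c=0$ by induction on $|J|$.
\end{proof}

Until the end of the proof of proposition~\ref{prop:key}, let $F$ be additive and obey a
non-trivial $n$-party inequality. Changing the signs of $F$ and $c$ if necessary, we assume
$F\ge0$. Fix a set $I$ with $c_I<0$, add a purifying party $n+1$, and write
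$I^c=[n+1]\setminus I$. There is then a constant $K\ge1$ such that every pure $(n+1)$-party state
$\psi$ satisfies
\begin{equation}
  \label{eq:star}
  F(\psi_I)\le K\max_JF(\psi_J).
\end{equation}
Here $J$ ranges over the non-empty proper subsets of $[n+1]$ other than $I$ and $I^c$. We call
these the \emph{other cuts}.

Our basic states carry a matrix of phases, which affects the spectrum at $I$ and at none of the
other cuts.

\begin{lemma}
  \label{lem:phase}
  Let $p$ and $q$ be spectra, and let $M$ be a complex matrix with $|M_{xy}|^2=p_xq_y$. If
  $\lambda$ is the spectrum of $MM^\dagger$, then $F(\lambda)\le K\,[F(p)+F(q)]$.
\end{lemma}

\begin{proof}
Consider
\[
  \ket\psi=\sum_{x,y}M_{xy}\,\ket x^{\ox I}\ket y^{\ox I^c},
\]
whose spectrum at $I$ is $\lambda$. Any other cut splits $I$, or $I^c$, or both. If it splits
both, the displayed sum is a Schmidt decomposition, and the spectrum is $p\ox q$. If it splits
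only $I$, then $x$ is recorded on both sides and $y$ on one side. Grouping the terms by $x$ gives
a Schmidt decomposition with spectrum $p$. Likewise the spectrum is $q$ if the cut splits only
$I^c$. Now apply~\eqref{eq:star}.
\end{proof}

\begin{lemma}
  \label{lem:rank}
  We have $F\le K_0S_0$, where $K_0=2KF(u_2)$.
\end{lemma}

\begin{proof}
Pad $\lambda$ with zeros to length $d=2^k$, where $k=\lceil S_0(\lambda)\rceil$. Then $\lambda$ is
the average of $d$ probability vectors, each supported on at most two points. This is Walker's
alias decomposition~\cite{Walker}. Indeed, if $j\ge2$ entries of total mass $j/d$ remain, the
smallest is at most $1/d$ and the largest is at least $1/d$. Remove the smallest, together with
enough of the largest to make up $1/d$, and continue.

Let the $l$th vector put weights $v_l$ and $1-v_l$ on the points $a_l$ and $b_l$. Let
$\chi_1,\dots,\chi_d\in\{\pm1\}^d$ be the columns of a Hadamard matrix. Define a $d\times2d$
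matrix $M$ with columns
\[
  \frac1{\sqrt{2}\,d}\Bigl(\sqrt{v_l}\,\chi_{a_l}\pm i\sqrt{1-v_l}\,\chi_{b_l}\Bigr),
  \qquad l=1,\dots,d .
\]
All its entries have squared modulus $1/(2d^2)$. The cross terms cancel between the two signs, so
$MM^\dagger=\sum_a\lambda_a\,\chi_a\chi_a^{\mathsf T}/d$, which has spectrum $\lambda$.
Lemma~\ref{lem:phase} gives $F(\lambda)\le K(2k+1)F(u_2)$. Apply this to $\lambda^{\ox N}$, divide
by $N$, and let $N\to\infty$.
\end{proof}

Consequently, auxiliary spectra of small rank cost little. To exploit this, we write spectra as
\emph{block decompositions}
\[
  \Lambda=\bigoplus_{s=1}^Rw_s\,u_{2^{h_s}},\qquad w_s>0,\quad h_s\in\{0,1,2,\dots\}.
\]
We call $R$ the \emph{length}, and $w_s$ and $h_s$ the \emph{weight} and \emph{level} of block
$s$. The \emph{tail} is $p_\Lambda(h)=\sum_{s:\,h_s\ge h}w_s$. These notions refer to a chosen
decomposition, whereas $F(\Lambda)$ depends only on the spectrum.

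The next lemma thins out the tail at the price of a constant factor. Its two steps adapt the
arrangements of entanglement used in~\cite{LMW} for $\alpha<1$ and for $\alpha>1$, respectively.

\begin{lemma}
  \label{lem:contract}
  There is a constant $K_1$, depending only on $K$ and $n$, with the following property. For every
  block decomposition $\Lambda$ of length $R$ there is a block decomposition $\Lambda'$ of length
  at most $K_1R$ such that
  \[
    F(\Lambda)\le K_1F(\Lambda')\qquad\text{and}\qquad
    p_{\Lambda'}(h)\le\tfrac1{12}\,p_\Lambda(12h)\quad\text{for all }h\ge1 .
  \]
\end{lemma}

\begin{proof}
Consider the complete bipartite graph between $I$ and $I^c$. It has $m=|I|\,|I^c|\ge2$ edges. The
cut $I$ severs all of them. Since the graph is connected, each of the other cuts leaves at least
one edge intact. Given probabilities $w_s$ and integers $h_{s,e}\ge0$, form the state
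\[
  \sum_s\sqrt{w_s}\;\ket s^{\ox(n+1)}\ket{\phi_s},
\]
where $\phi_s$ consists of $h_{s,e}$ Bell pairs on each edge $e$. Its spectrum at a cut has a
block decomposition with weights $w_s$. The level of block $s$ is the sum of $h_{s,e}$ over the
severed edges. In each step below we apply~\eqref{eq:star} to such a state, and pass to the
decomposition at a cut attaining the maximum. Fix $r$ with $(1-1/m)^r\le\frac1{12}$.

In the first step, distribute $h_s$ Bell pairs over the edges as evenly as possible. The spectrum
at $I$ is $\Lambda$. At any other cut, block $s$ has level at most
$h_s-\lfloor h_s/m\rfloor\le(1-1/m)h_s+1$. After $r$ repetitions its level $h_s'$ is at most
$h_s/12+m$. Split it into $2^{\min(h_s',m)}$ equal blocks, which does not change the spectrum. The
new blocks have level at most $h_s/12$. So the tail at $h$ is now at most $p_\Lambda(12h)$.

In the second step, replace every block of the current decomposition by $m$ blocks of the same
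level and equal weight, one for each edge. In the block belonging to $e$, put all Bell pairs on
$e$. The spectrum at $I$ is the current spectrum tensored with $u_m$, which does not decrease $F$.
At any other cut, at least one of the $m$ copies of each block has level zero. So the tail at
every $h\ge1$ is multiplied by at most $1-1/m$. Repeat this step $r$ times.

The result has the required properties with $K_1=\max\{K^{2r},2^mm^r\}$.
\end{proof}

Lemma~\ref{lem:contract} leads to a spectrum on which $F$ is still unknown. The following
construction connects such a spectrum to a prescribed one.

\begin{lemma}
  \label{lem:tile}
  Let $\Lambda=\bigoplus_{s=1}^Rw_su_{2^{h_s}}$ and $\nu$ be block decompositions. Suppose that
  $p_\nu(h_s)>0$ for all $s$, and that
  \begin{equation}
    \label{eq:tilecond}
    \sum_{s:\,h_s\ge1}\frac{w_s}{p_\nu(h_s)^2}<1 .
  \end{equation}
  Then $F(\Lambda)\le2K\,[F(\nu)+K_0\log(5R^4)]$.
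\end{lemma}

\begin{proof}
We first tile the unit square with rectangles, and then turn the tiling into a matrix of phases.

Number the blocks so that $h_1\ge\dots\ge h_r\ge1$ and $h_s=0$ for $s>r$. Put $p_s=p_\nu(h_s)$ and
$z=\sum_{s>r}w_s$. By~\eqref{eq:tilecond} we have $z>0$. Since $p_1\le\dots\le p_r$, we also have
\begin{equation}
  \label{eq:stack}
  \sum_{j\le s}\frac{w_j}{p_j}\le p_s\sum_{j\le s}\frac{w_j}{p_j^2}<p_s\qquad(1\le s\le r).
\end{equation}
Hence
\[
  \tau_0=\frac1z\Bigl(1-\sum_{j\le r}\frac{w_j}{p_j}\Bigr),\qquad
  \tau_s=\frac1z\Bigl(\frac{w_s}{p_s}-w_s\Bigr)\quad(1\le s\le r)
\]
defines a probability vector $\tau$, with $r+1\le R$ entries.

Cut $[0,1)^2$, from the bottom up, into horizontal strips of heights $w_1/p_1,\dots,w_r/p_r$ and
$\tau_0z$. Cut strip $s\le r$ at the abscissa $p_s$. Its left part has area $w_s$, and
by~\eqref{eq:stack} it lies in $[0,p_s)^2$. Divide this part by vertical lines in the proportions
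$\tau$, and give the pieces level $h_s$. The right part of strip $s$ has area $\tau_sz$, and the
top strip has area $\tau_0z$. Divide each of these by vertical lines in the proportions
$w_{r+1},\dots,w_R$, and give the pieces level zero.

After discarding empty pieces, we have a partition of the square into $L\le R^2$ rectangles
$A_\ell\times B_\ell$ with levels $k_\ell$, such that
\begin{equation}
  \label{eq:tiling}
  A_\ell,\,B_\ell\subset[0,p_\nu(k_\ell)),\qquad
  \bigoplus_{\ell=1}^L|A_\ell|\,|B_\ell|\;u_{2^{k_\ell}}=\Lambda\ox\tau .
\end{equation}

Next lay out the blocks of $\nu$ along $[0,1)$ in order of decreasing level, as intervals whose
lengths are their weights. The blocks of level at least $h$ then fill $[0,p_\nu(h))$. The
intervals $A_\ell$ and $B_\ell$ have at most $4L$ endpoints. Record the relative position of each
endpoint in the block containing it, and cut \emph{every} block at \emph{all} these relative
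positions. Call the resulting intervals cells. Each $A_\ell$ and $B_\ell$ is a union of cells.
Moreover, all blocks are divided in the same proportions, which form a spectrum $\kappa$ with at
most $4L+1$ entries.

The rows and the columns of our matrix are indexed by triples $x=(c,\xi,a)$. Here $c$ is a cell,
$\xi$ is a bit string whose length $g$ is the level of the block containing $c$, and
$a\in\mathbb Z_L$. Put $q_x=|c|\,2^{-g}/L$. As a spectrum,
\[
  q=\nu\ox\kappa\ox u_L .
\]
For $x=(c,\xi,a)$ and $x'=(c',\xi',a')$, the set $c\times c'$ lies in exactly one rectangle
$\ell$. By~\eqref{eq:tiling}, both strings have at least $k_\ell$ bits. Define
\[
  M_{xx'}=\sqrt{q_xq_{x'}}\;e^{2\pi i\ell(a+a')/L}\,
          (-1)^{\xi_1\xi_1'+\dots+\xi_{k_\ell}\xi_{k_\ell}'} .
\]

To find the singular values, let $\eta\in\{0,1\}^{k_\ell}$ and put
\[
  f_{\ell,\eta}(x)=\Bigl(\frac{2^{k_\ell}q_x}{|A_\ell|}\Bigr)^{1/2}e^{2\pi i\ell a/L}
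\]
if $c\subset A_\ell$ and $\xi$ begins with $\eta$, and $f_{\ell,\eta}(x)=0$ otherwise. These are
unit vectors. For different $\ell$ they are orthogonal by summation over $a$. For equal $\ell$ and
different $\eta$ they have disjoint supports. Define an orthonormal family $f'_{\ell,\eta}$ in the
same way from the intervals $B_\ell$. Then
\[
  M=\sum_\ell\sqrt{|A_\ell|\,|B_\ell|}\;2^{-k_\ell}
    \sum_{\eta,\eta'}(-1)^{\eta\cdot\eta'}f_{\ell,\eta}\,(f'_{\ell,\eta'})^{\mathsf T}.
\]
So $M$ is a direct sum of rescaled Hadamard matrices. The $\ell$th summand has $2^{k_\ell}$
squared singular values, all equal to $|A_\ell|\,|B_\ell|\,2^{-k_\ell}$. By~\eqref{eq:tiling},
$MM^\dagger$ has spectrum $\Lambda\ox\tau$. Lemmas~\ref{lem:phase} and~\ref{lem:rank} now give
\[
  F(\Lambda)\le F(\Lambda\ox\tau)\le2KF(q)
  \le2K\bigl[F(\nu)+K_0\log\bigl(L(4L+1)\bigr)\bigr],
\]
and $L(4L+1)\le5R^4$.
\end{proof}

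Tensor powers have block decompositions of polynomial length. For them the error term in
lemma~\ref{lem:tile} is negligible, and the tails are controlled by R\'enyi entropies.

\begin{proposition}
  \label{prop:key}
  Let $C=2KK_1$. If $s_\lambda(2t)\le s_\mu(t)$ for all $t\ge0$, then $F(\lambda)\le C\,F(\mu)$.
\end{proposition}

\begin{proof}
If $\mu=u_1$ then $\lambda=u_1$, and there is nothing to prove. Otherwise put $x_0=S(\mu)/2>0$.
For $x\ge0$ consider the source coding exponent
\[
  D_\mu(x)=\min\{D(Q\|\mu):H(Q)\ge x\}=\sup_{t>0}\frac{x-s_\mu(t)}t,
\]
with $\min\emptyset=\infty$. The second expression follows from~\eqref{eq:var} and the minimax
theorem. The function $D_\mu$ is convex and non-decreasing, and it vanishes exactly on
$[0,S(\mu)]$. The hypothesis and $s_\mu\ge0$ give
\begin{equation}
  \label{eq:expcompare}
  D_\lambda(2x)=\sup_{t>0}\frac{2x-s_\lambda(2t)}{2t}\ge D_\mu(x).
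\end{equation}

Let $\Lambda=\lambda^{\ox N}$ and $\nu=\mu^{\ox N}$. Decompose each of them into blocks by
splitting every type class according to the binary expansion of its cardinality. The lengths are
polynomial in $N$. The largest block of a type class contains at least half of the class.

We use the standard estimates on types~\cite{CK}. The class of type $Q$ in $\mu^{\ox N}$ has at
most $2^{NH(Q)}$ elements and probability at most $2^{-ND(Q\|\mu)}$. Both bounds are tight up to
polynomial factors, and there are polynomially many types. For large $N$ we obtain
\begin{align}
  p_\Lambda(Nx)&\le2^{-ND_\lambda(x)+o(N)}&&(x\ge0),\label{eq:t1}\\
  p_\nu(Nx)&\ge2^{-ND_\mu(2x)-o(N)}&&(x\ge x_0),\label{eq:t2}\\
  p_\nu(Nx_0)&\ge\tfrac13,\label{eq:t3}
\end{align}
with $o(N)$ uniform in $x$. For~\eqref{eq:t1}, a block of level at least $Nx$ lies in a class with
$H(Q)\ge x$. For~\eqref{eq:t2} we may assume $D_\mu(2x)<\infty$, and approximate a minimizer by a
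type. Both $H$ and $D(\cdot\|\mu)$ are uniformly continuous on the simplex. So the largest block
of this type has the stated weight, and its level is at least $2Nx-o(N)\ge Nx$.
For~\eqref{eq:t3}, take the largest block of each class with $H(Q)\ge\frac32x_0$. The total
probability of these classes tends to one.

Let $\Lambda'$ be given by lemma~\ref{lem:contract}. We check~\eqref{eq:tilecond} for $\Lambda'$
and $\nu$. By~\eqref{eq:t3}, the blocks with levels between $1$ and $Nx_0$ contribute at most
$9\,p_{\Lambda'}(1)\le\frac34$.

Now let $h=Nx>Nx_0$ be a level that occurs in $\Lambda'$. By~\eqref{eq:t1}
and~\eqref{eq:expcompare},
\[
  0<p_{\Lambda'}(h)\le p_\Lambda(12Nx)\le2^{-ND_\mu(6x)+o(N)} .
\]
In particular $D_\mu(6x)$ is finite. Convexity gives $D_\mu(2x)\le\frac13D_\mu(6x)$.
By~\eqref{eq:t2}, $p_\nu(h)$ is therefore positive, and the blocks of level $h$ contribute at most
\[
  \frac{p_{\Lambda'}(h)}{p_\nu(h)^2}\le2^{-ND_\mu(6x)/3+o(N)}\le2^{-ND_\mu(6x_0)/3+o(N)} .
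\]
Here $D_\mu(6x_0)>0$, and only $O(N)$ levels occur. So the total contribution of these levels
tends to zero, and~\eqref{eq:tilecond} holds for large $N$.

Lemmas~\ref{lem:contract} and~\ref{lem:tile} now yield
\[
  NF(\lambda)\le K_1F(\Lambda')\le2KK_1\,NF(\mu)+O(\log N).
\]
Divide by $N$ and let $N\to\infty$.
\end{proof}

A single inequality thus forces $F$ to be monotone in the R\'enyi entropies, up to a constant. A
separation argument turns this into a comparison with a mixture. Duality is used in a similar way
in~\cite{MPST}, where exact monotonicity is an axiom.

\begin{theorem}
  \label{thm:main}
  Let $F$ be an additive spectral function that is not identically zero. The following are
  equivalent.
  \begin{enumerate}
  \item[(a)] For some $n$, $F$ obeys a non-trivial $n$-party linear inequality.
  \item[(b)] $F$ or $-F$ is quasi-subadditive.
  \item[(c)] For one choice of sign, either $\pm F\asymp S$, or $\pm F\asymp E_\omega$ for a
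             finite positive measure $\omega$ on $[0,1]$ that is doubling at zero.
  \end{enumerate}
  If these conditions fail, then for every $n$ the cone $\mathcal C^n_F$ is the non-negative
  orthant, the non-positive orthant or the whole space, according as $F\ge0$, $F\le0$, or $F$ takes
  both signs.
\end{theorem}

\begin{proof}
Quasi-subadditivity is preserved by $\asymp$. So (c) implies (b) by
proposition~\ref{prop:doubling}, and (b) clearly implies (a).

Assume (a). By lemma~\ref{lem:sign} we may take $F\ge0$, and proposition~\ref{prop:key} applies.
By~\eqref{eq:sub2}, its hypothesis holds for the spectra of $\rho_{AB}$ and $\rho_A\ox\rho_B$. This
proves (b). The hypothesis also holds whenever $S_\alpha(\lambda)\le S_\alpha(\mu)$ for all
$\alpha\in[0,1]$, because $s_\lambda$ is non-increasing.

Write $S_\bullet(\lambda)\in C[0,1]$ for the continuous function $\alpha\mapsto S_\alpha(\lambda)$.
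In $C[0,1]\times\RR$ consider the set
\[
  Z=\Bigl\{\tfrac1N\bigl(S_\bullet(\mu)-S_\bullet(\lambda),\;C\,F(\mu)-F(\lambda)\bigr):
           \lambda,\mu\text{ spectra},\ N=1,2,\dots\Bigr\}.
\]
By additivity, $Z$ is closed under sums and positive rational multiples, so its closure is a
convex cone. By the previous paragraph, $Z$ is disjoint from the open convex cone
$O=\{(f,y):\min f>0,\ y<0\}$. Hence so is its closure. The Hahn--Banach and Riesz theorems provide
a non-zero functional
\[
  (f,y)\longmapsto\int f\,d\omega-\beta y
\]
that is non-negative on $O$ and non-positive on $Z$. The first property gives $\omega\ge0$ and
$\beta\ge0$. The second says that
\[
  E_\omega(\mu)-E_\omega(\lambda)\le\beta\,[C\,F(\mu)-F(\lambda)]\qquad\text{for all }\lambda,\mu .
\]
If $\beta=0$, the choice $\lambda=u_1$, $\mu=u_2$ gives $\omega=0$, which is excluded. So we may
normalize $\beta=1$. Setting $\mu=u_1$ and $\lambda=u_1$ in turn, we find
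\[
  F\le E_\omega\le C\,F .
\]
Thus $\omega\ne0$, and $E_\omega$ is quasi-subadditive because $F$ is. By
proposition~\ref{prop:doubling}, $\omega$ is either doubling at zero or concentrated at
$\alpha=1$. This proves (c).

Finally, suppose that (a) fails. Then the valid coefficient vectors are the non-negative ones if
$F\ge0$, the non-positive ones if $F\le0$, and only zero otherwise. Since $\mathcal C^n_F$ is the
intersection of the valid half-spaces, the last statement follows.
\end{proof}

\begin{corollary}
  \label{cor:unique}
  Let $F\not\equiv0$ be an additive spectral function that obeys a non-trivial linear inequality.
  Then $c\,S\le|F|\le C\,S_0$ with constants $c,C>0$. If in addition $|F|$ is bounded by a multiple
  of $S_\alpha$ for some $\alpha>0$, then $|F|\asymp S$.
\end{corollary}

\begin{proof}
The first claim follows from (c). For the second we may assume $\alpha<1$. Take $0<x<t_\alpha$.
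Then $S_\alpha(\sigma_N(x))=o(N)$ by~\eqref{eq:test}. If $\omega$ is doubling at zero, then
$G(x)>0$, so~\eqref{eq:Glimit} excludes $|F|\asymp E_\omega$.
\end{proof}

\begin{remark}
\label{rem:examples}
By the corollary, none of the following additive functions obeys a non-trivial linear inequality,
for any number of parties.
\begin{itemize}
\item $S_\alpha$ for $\alpha>1$ violates the lower bound on $\pi_N$. For $0<\alpha<1$ it is not
      equivalent to $S$, as $\sigma_N(x)$ with $x>t_\alpha$ shows. These are the cases treated
      in~\cite{LMW}.
\item $S_\alpha$ for $\alpha<0$, computed from the non-zero eigenvalues, is unbounded on states of
      rank two.
\item The variance and higher cumulants of $-\log\rho$, and the differences $S_\alpha-S_\beta$
      with $\alpha\neq\beta$, vanish on $u_2$.
\item The refined R\'enyi entropy $S(\rho^\alpha/\tr\rho^\alpha)$ of~\cite{Dong} tends to zero on
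      $\pi_N$ if $\alpha>1$. If $0<\alpha<1$, it is at least $S_\alpha(\rho)$ by~\eqref{eq:var}, so
      it is not equivalent to $S$. But it is at most
      $S_{1/2}(\rho^\alpha/\tr\rho^\alpha)\le2S_{\alpha/2}(\rho)$.
\end{itemize}
For additive Schur-concave entropies, theorem~\ref{thm:main} and proposition~\ref{prop:doubling}
decide the question directly from the representing measure on $[0,\infty]$.
\end{remark}

\section{Strong subadditivity}
\label{sec:ssa}

We use the theorem of Acz\'el, Forte and Ng~\cite{AFN} in the following form. Suppose that a real
function on finite probability distributions is symmetric, is unchanged by adding outcomes of
probability zero, is additive on product distributions, and is subadditive. Then it is a linear
combination of $S$ and $S_0$. No regularity is required.

For quantum states, strong subadditivity supplies both additivity and subadditivity. The deduction
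is short, but we have not seen it stated.

\begin{theorem}
  \label{thm:ssa}
  Let $F$ be any spectral function and $\epsilon\ge0$. Suppose that
  \[
    F(\rho_B)+F(\rho_{ABC})\le F(\rho_{AB})+F(\rho_{BC})+\epsilon
  \]
  for all tripartite states. Then there is $a\ge0$ such that
  $|F(\rho)-F(u_1)-aS(\rho)|\le\epsilon$ for all $\rho$.
\end{theorem}

\begin{proof}
Subtract a constant so that $F(u_1)=0$. Taking $B$ trivial and $\rho_{AC}$ a product state gives
$F(\lambda\ox\mu)\le F(\lambda)+F(\mu)+\epsilon$. Next take $\rho_{ABC}=\rho_A\ox\phi_{BC}$, where
$\rho_A$ has spectrum $\lambda$ and $\phi_{BC}$ is pure with Schmidt spectrum $\mu$. This gives
$F(\mu)+F(\lambda)\le F(\lambda\ox\mu)+\epsilon$. So $F$ is additive up to $\epsilon$.

Following Hyers~\cite{Hyers}, put $F_k(\lambda)=2^{-k}F(\lambda^{\ox2^k})$. Then
$|F_{k+1}-F_k|\le2^{-k-1}\epsilon$. Hence $F_k$ converges to a function $\bar F$ with
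$|F-\bar F|\le\epsilon$. The limit is exactly additive and exactly strongly subadditive. In
particular it is subadditive, so $\bar F=aS+bS_0$.

Subadditivity for two equal classical variables gives $\bar F\ge0$. Nearly pure spectra of rank
two then show that $b\ge0$. Now let $B$ be a uniform bit. Let $A=C=0$ when $B=0$, and let $A$ and
$C$ be independent uniform bits when $B=1$. This Markov chain gives equality in~\eqref{eq:ssa}.
The ranks of $B$, $ABC$, $AB$ and $BC$ are $2$, $5$, $3$ and $3$. Thus $b\log10\le b\log9$, so
$b=0$. Finally $a\ge0$ because $\bar F\ge0$.
\end{proof}

The entangled state $\phi_{BC}$ is essential here. On classical distributions, every Tsallis
entropy of order greater than one is strongly subadditive~\cite{Furuichi}.

\section{Epilogue}
\label{sec:epilogue}

A non-zero additive spectral function either has no linear inequalities beyond its sign, or is
quasi-subadditive up to sign. In the second case it is equivalent to the von Neumann entropy or to
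a doubling mixture of R\'enyi entropies, and its equivalence class is then determined by the
orders near zero. The exceptional role of the orders $0$ and $1$ therefore persists among all
additive spectral functions, but order $0$ is accompanied by a continuum of inequivalent
entropies.

Additivity cannot simply be dropped from theorem~\ref{thm:main}. Let $F$ equal $1$ on states of
rank at least three and $0$ otherwise. The rank inequality
$(\rank\rho_A)^2\le\rank\rho_{AB}\,\rank\rho_{AC}\,\rank\rho_{BC}$ of~\cite{CHLW} gives
$F(\rho_A)\le F(\rho_{AB})+F(\rho_{AC})+F(\rho_{BC})$. Yet two maximally mixed qubits show that
$F$ is not quasi-subadditive. Nor can the theorem be restricted to classical states, on which
every $S_\alpha$ with $\alpha\ge0$ is monotone under inclusion of parties.

Several questions remain. We have treated only linear inequalities, so non-homogeneous constraints
such as Audenaert's~\cite{Audenaert} are not covered. Is there a classification of the additive
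functions that obey one? We have determined the cones only for two parties and mixtures of orders
in $[0,1]$. What replaces the circular cone of remark~\ref{rem:round} for three parties? And which
inequalities other than strong subadditivity force a spectral function to be additive?

\end{document}
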